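\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\sm\smallsetminus
\newcommand\sd{\mathbin\triangle}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Growth Constant of Singleton Ratios\\ in Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $\lambda_n$ be the largest ratio $f(b)/f(a)$ of singleton values in an
$a$-reduced polymatroid on $n$ elements. Csirmaz proved that $\lambda_n$ lies
between $\Omega(n/\log n)$ and $2^{2^n}$. We show that there is a constant
$\Lambda$ such that $\lambda_n=\Lambda^{(1+o(1))2^{n-2}}$, and that
$27/16\le\Lambda\le523/180$. The same constant governs the extremal rays of
the polymatroid cone: the largest entry of a primitive integer vector on such
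a ray is $\Lambda^{(1+o(1))2^{n-1}}$. The exact value of $\Lambda$ is left open.
\end{abstract}

\section{Introduction}

Monotone submodular functions that vanish on the empty set, or
\emph{polymatroids}, include matroid ranks and Shannon entropies. On a fixed
ground set they form a polyhedral cone, whose extremal rays have resisted
description since the work of Edmonds \cite{edmonds}. A complete list is
missing already for six elements \cite{six}. Loho, Padrol and Poullot
\cite{manyrays} constructed $2^{2^{n-2}}$ rays on $n$ elements by gluing pairs
of smaller ones. We study how large the numbers on a single ray can be.

Csirmaz \cite{csirmaz} measured this by the largest ratio $\lambda_n$ of $f(b)$
to $f(a)$ in a polymatroid from which nothing independent of $a$ can be split
off. His main theorem states that $n/(2\log_2n)\le\lambda_n<2^{2^n}$. We prove
that $2^{-n}\log_2\lambda_n$ converges, and that
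$$
   0.1887<\lim_{n\to\infty}2^{-n}\log_2\lambda_n<0.3848 .
$$
Our theorem bears on the following questions.
\begin{enumerate}
\item \emph{Growth of singleton ratios.} It was conjectured in \cite{csirmaz}
that $\lambda_n$ is at least exponential, but much smaller than $2^{2^n}$. It
is in fact $(2^{2^n})^{c+o(1)}$, where $c$ is the limit above.
\item \emph{Complexity of extremal rays.} Haiman and Yao
\cite[Theorem 5.2]{hy} bounded the complexity of an irreducible supermodular
function by $2^{n^22^n}$. Up to a factor of $n$, this complexity is the largest
value of the corresponding primitive extremal polymatroid. We show that the
logarithm of its maximum is asymptotic to $2c\cdot2^n$, with the same $c$.
\end{enumerate}

Section \ref{sec:background} fixes the notation and collects some elementary
tools. The theorem is stated and proved in Section \ref{sec:main}, the upper
bound first. Section \ref{sec:conclusion} reviews the method and what remains
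open.

\section{Background}\label{sec:background}

Logarithms are to base $2$. A function \emph{on $N$} assigns real numbers to
the subsets of the finite set $N$, which we view as points of the cube $2^N$.
Submodular functions are not assumed to be monotone or to vanish at
$\emptyset$. Juxtaposition of sets means union. If the ground set is a disjoint
union $EW$, we write $f(K;w)$ for $f(Kw)$, where $K\subseteq E$ and
$w\subseteq W$, and call $f(\,\cdot\,;w)$ the \emph{fiber} at $w$.

The \emph{square} $\sigma=(i,j|K)$, for distinct $i,j\notin K$, has
\emph{directions} $i,j$ and \emph{corners} $K$, $iK$, $jK$, $ijK$. The first
corner is its \emph{bottom} and the last is its \emph{top}. We write $\sigma w$
for $(i,j|Kw)$. A square has \emph{type $XY$} if one direction is in $X$ and the
other is in $Y$. The \emph{slack} of $f$ on $\sigma$ is
$$
   f(\sigma)=f(iK)+f(jK)-f(K)-f(ijK),
$$
and $\sigma$ is \emph{tight} if this is zero. A function is submodular iff all
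slacks are non-negative. It is a polymatroid iff, in addition, $f(\emptyset)=0$
and $f(i|N\sm i)\ge0$ for all $i$, where $f(i|A)=f(iA)-f(A)$. These are the
\emph{basic inequalities} \cite{yeung}. The \emph{size} of a submodular function
is the number of points that are corners of its tight squares.

A set of squares \emph{forces} a linear equation if every real function that is
tight on these squares satisfies the equation. We use the chain rule
\begin{equation}\label{eq:chain}
   f(i,j|K)+f(i,b|jK)=f(i,b|K)+f(i,j|bK).
\end{equation}
We also use that the four squares $(p,q|Kw)$, where $K$ runs over the corners of
$\sigma$, force
\begin{equation}\label{eq:ladder}
   f(\sigma w)-f(\sigma wp)=f(\sigma wq)-f(\sigma wpq).
\end{equation}
This follows by grouping the alternating sum over the sixteen points in two
ways.

Let $\chi_i(A)$ be $1$ if $i\in A$ and $0$ otherwise. To \emph{boost} the pair
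$ij$ is to subtract a large multiple of $\chi_i\chi_j$. This makes all slacks
with directions $i,j$ positive, and changes no other slack. To boost a type is
to boost all its pairs. The function $G(A)=-\binom{|A|}2$ has slack $1$
everywhere. For a subcube $\Omega$ with set of directions $D$, the Hamming
distance $\delta_\Omega$ from $\Omega$ is modular. Let $G_\Omega$ be
$\delta_\Omega(A)G(A\cap D)$ with all pairs not inside $D$ boosted. It is
submodular, and its tight squares are exactly those contained in $\Omega$.

An \emph{extremal} polymatroid spans an extremal ray of the cone. It is
\emph{primitive} if its values are integers with greatest common divisor $1$.
Let $e$ be extremal and not a multiple of any $\chi_i$. Then $v=e$ satisfies
\begin{equation}\label{eq:norm}
   v(\emptyset)=0,\qquad v(N)=v(N\sm i)\quad(i\in N),
\end{equation}
as otherwise some $\eps\chi_i$ could be split off. Every $v$ that satisfies
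(\ref{eq:norm}) and is tight wherever $e$ is must be a multiple of $e$, because
$e\pm\eps v$ are polymatroids for small $\eps$.

\section{Main Result}\label{sec:main}

The first of the two quantities we estimate was introduced in \cite{csirmaz}.

\begin{definition}
(a) A polymatroid $f$ is \emph{$a$-reduced} if in every decomposition $f=g+h$
into polymatroids with $h(a)=0$ we have $h=0$. The supremum of $f(b)/f(a)$ over
all elements $b$ and all $a$-reduced polymatroids on $n$ elements with $f(a)>0$
is $\lambda_n$.

(b) $H_n$ is the largest value taken by a primitive extremal polymatroid on $n$
elements.
\end{definition}

\begin{theorem}\label{thm:main}
There is a constant $\Lambda$ with $\frac{27}{16}\le\Lambda\le\frac{523}{180}$
such that
$$
   \lambda_n=\Lambda^{(1+o(1))2^{n-2}}\quad\mbox{and}\quad
   H_n=\Lambda^{(1+o(1))2^{n-1}}.
$$
Moreover, $\lambda_n\le3^n(523/180)^{2^{n-2}}$ for every $n\ge2$.
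\end{theorem}

The proof occupies the whole section. We begin with the upper bound. The first
lemma adapts an argument used for balanced multisets in \cite[Theorem 4.7]{hy}.

\begin{lemma}\label{lem:height}
$\lambda_{n+1}\le2^nH_n$.
\end{lemma}
\begin{proof}
Let $f$ be $a$-reduced on $Na$, with $|N|=n$ and $f(a)=1$. By Carath\'eodory's
theorem, its restriction to $N$ is a non-negative combination $\sum\mu_ke_k$ of
fewer than $2^n$ primitive extremal polymatroids. The function $f(a|\,\cdot\,)$
is decreasing with values in $[0,1]$. Hence adding $a$ to the condition lowers
$f(i,j|K)$ and $f(i|N\sm i)$ by at most $1$.

Suppose $\mu_k>1$, and put $h(A)=e_k(A\sm a)$. As $e_k$ is integral, every basic
inequality that is strict for $h$ is then strict for $f$. So $f-\eps h$ is a
polymatroid for small $\eps>0$, a contradiction. Thus all $\mu_k\le1$.
\end{proof}

Overlaps between rows are known to improve Hadamard's bound for sparse zero-one
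matrices \cite{bruhn,scheinerman}. In our case the geometry of the cube allows
the four corners of a square to be treated almost separately.

\begin{lemma}\label{lem:det}
If the rows of $M$ are linearly independent slack functionals on $n$ elements,
then $\det MM^T\le(523/180)^{2^n}$.
\end{lemma}
\begin{proof}
Multiply column $A$ by $(-1)^{|A|}$ and adjust the signs of the rows. Each row
becomes the indicator vector of its square. The determinant is the product,
over the $m$ rows, of the squared distance from the row to the span of the
earlier rows. Call a square of $M$ \emph{fresh} at its corner $v$ if no earlier
square through $v$ shares a direction with it. Two squares that are fresh at
$v$ meet only in $v$.

Fix a square $\sigma$ of $M$ with directions $i,j$. The values of $\chi_i$ and
$\chi_j$ cut the cube into four parts, one for each corner of $\sigma$. We
subtract earlier rows from $\sigma$, and bound the squared length of the
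remainder in each part.

Suppose $\sigma$ is fresh at $v$, and $k$ earlier squares are fresh at $v$.
These lie in the part of $v$. Subtracting each with coefficient $1/(k+3)$ leaves
$(9+3k)/(k+3)^2=3/(k+3)$ in that part.

The other corners are the endpoints of those sides of $\sigma$ that belong to
earlier squares. An earlier square containing a side has two points in the part
of each endpoint. If these corners are covered by one such side, or by two
opposite ones, subtract half of one earlier square for each of them. This
leaves $1/2$ in each part concerned. Otherwise there are exactly two such sides,
and they are adjacent. Subtracting a third of one earlier square for each leaves
at most $4/9+1/9=5/9$ in each of the three parts.

Thus each of the $4m$ corners contributes at most $5/9$, except that the first
three fresh squares at a point contribute $1$, $3/4$ and $3/5$. The sum of the
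squared distances is therefore at most
$$
   \tfrac59\cdot4m+\big(1+\tfrac34+\tfrac35-\tfrac53\big)2^n\le\tfrac{523}{180}\,2^n .
$$
By the inequality of the means, $\det MM^T\le(\frac{523}{180}2^n/m)^m$. This
increases with $m$ for $m\le2^n$, since $523/180>\mathrm e$.
\end{proof}

A primitive extremal $e$ other than the $\chi_i$ spans the kernel of a matrix
with $2^n-1$ independent rows, taken from its tight squares and from
(\ref{eq:norm}). The vector of signed maximal minors is a non-zero integer
multiple of $e$, and its squared length is the Gram determinant of the rows. The
rows from (\ref{eq:norm}) contribute a factor of at most $2^n$ to it. Hence
\begin{equation}\label{eq:upper}
   H_n\le2^{n/2}(523/180)^{2^{n-1}} .
\end{equation}
With Lemma \ref{lem:height}, this proves the last claim of the theorem.

\medskip

For the lower bound and the convergence, put
$$
   \kappa=\liminf_{n\to\infty}2^{-n}\log\lambda_{n+1}\ge0 .
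$$
We bound $\kappa$ by finite constructions, which are charged for the points they
use and not for the whole cube in which they lie.

\begin{definition}
An \emph{amplifier} with \emph{gain} $R>1$ consists of submodular functions
$F,g$ on a set $E$ and squares $\sigma,\tau$, such that $F(\sigma)=0$,
$g(\sigma)=1$, and the common tight squares of $F$ and $g$ force
$f(\tau)=Rf(\sigma)$. Its \emph{size} is that of $F$, and its \emph{dimension}
is $|E|$.
\end{definition}

\begin{definition}
Let $F_1,\dots,F_r$ be submodular functions on $E$, and let $V_\gamma$ be the
linear space of functions that are tight wherever $F_\gamma$ is. A \emph{system}
over $F_1,\dots,F_r$ has one or more \emph{blocks}, each an unknown element
$(v_1,\dots,v_r)$ of $V_1\times\dots\times V_r$. Each value $v_\gamma(K)$ in
each block is a variable \emph{placed at} $K$. There may also be auxiliary real
variables, placed at arbitrary points of $2^E$. The system has finitely many
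equations $x+y=z$ between variables, not necessarily distinct. The \emph{length}
of an equation is one plus the Hamming diameter of the places of its variables.
The length of the system is the sum of these lengths.
\end{definition}

Equations of this form express $x=0$, $x=y$ and subtraction as well. We prove
the following four properties, in which $C$ denotes absolute constants.
\begin{itemize}
\item[(a)] If there is an amplifier with gain $R$, size $s$ and dimension $d$,
then $\kappa\ge\log R/(s+Cd)$.
\item[(b)] Take a system with $h$ blocks and length $\ell$, over functions of
total size $s$ on $d$ elements. Suppose that the values of two of its variables,
over all solutions, are exactly the real multiples of an integer pair $(q,p)$
with $p\ne0$. Then
$$
   \kappa\ge\frac{\log|p|-\log\gcd(p,q)}{hs+C(\ell+d)} .
$$
\item[(c)] $\kappa\ge\limsup_d2^{-d}\log H_d$.
\item[(d)] $\kappa\ge\frac12\log\frac{27}{16}$.
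\end{itemize}
By (c) and Lemma \ref{lem:height}, both $2^{-n}\log\lambda_{n+1}$ and
$2^{-n}\log H_n$ converge to $\kappa$. The theorem then follows from (d) and
(\ref{eq:upper}), with $\Lambda=4^\kappa$.

The common tool for (a) and (b) makes two slacks equal at a cost proportional to
their distance. Let $E$ and $U$ be disjoint. A \emph{request} is an equation
$f(\sigma u)=f(\tau u')$, where $\sigma,\tau$ are squares on $E$ and
$u,u'\subseteq U$. Its \emph{length} is one plus the Hamming distance between
the bottoms of $\sigma u$ and $\tau u'$.

\begin{lemma}\label{lem:wire}
To each request $\rho$ of length $\ell_\rho$ one can assign its own set $P_\rho$
of $O(\ell_\rho)$ new elements, and a set $\mathcal W_\rho$ of squares on
$EUP_\rho$, of types $EE$, $UP_\rho$ and $P_\rho P_\rho$, that forces $\rho$,
with the following property.

Suppose $g$ on $EU$ has non-negative slacks of type $EE$ and satisfies a list of
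requests of total length $\ell$. Let $P$ be the union of their sets $P_\rho$.
Then $g$ has an extension $f$ to $EUP$ that is tight on their sets
$\mathcal W_\rho$, and whose slacks are non-negative except possibly for types
$EU$ and $UU$. If $U=\emptyset$, then $f$ is submodular and has only $O(\ell)$
tight squares besides those of $g$.
\end{lemma}
\begin{proof}
Call two squares on $E$ \emph{neighbors} if they are equal, or are $(i,j|K)$ and
$(i,j|bK)$, or are $(i,j|K)$ and $(i,b|K)$. In the last two cases, the other two
squares in (\ref{eq:chain}) force the neighbors to have equal slack; call them
\emph{guards}. Let $S$ be the set of directions of the two neighbors, and
$\Omega$ the smallest subcube containing both. For $\theta\ge0$ the function
\begin{equation}\label{eq:node}
   \theta\min\{1,|A\cap S|\}+G_\Omega(A)
\end{equation}
is submodular, has slack $\theta$ on both neighbors, and has at most six tight
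squares, the guards among them.

Given $\rho$, take $\ell_\rho+1$ new elements. Starting from $u$, add them one
by one, change $u$ to $u'$ along a shortest path, and remove the new elements in
the order in which they were added. This gives a walk
$u=w_0,w_1,\dots,w_{k+1}=u'$ with $2\ell_\rho+1\le k=O(\ell_\rho)$. Its inner
points are distinct, and each contains a new element. Choose squares
$\sigma=\sigma_0,\dots,\sigma_k=\tau$ with consecutive ones neighbors: shrink
the bottom to the intersection of the two bottoms, change the directions in at
most two steps, enlarge the bottom, and pad by repetition.

For $1\le t\le k$ put the guards of $\sigma_{t-1},\sigma_t$, taken in the fiber
at $w_t$, into $\mathcal W_\rho$. For $0\le t\le k$ form a \emph{link} $c$, which
consists of the square $\sigma_c=\sigma_t$, the cube edge
$e_c=\{w_t,w_{t+1}\}$, and a further new element $q_c$. Writing $e_c=\{w,wp\}$,
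put into $\mathcal W_\rho$ the squares $\sigma_cwq_c$ and $\sigma_cwpq_c$, and
the four squares $(p,q_c|Kw)$ with $K$ a corner of $\sigma_c$. By
(\ref{eq:ladder}) these force $f(\sigma_tw_t)=f(\sigma_tw_{t+1})$. So
$\mathcal W_\rho$ forces $\rho$.

Now let $g$ and the list be given. Let $Q$ be the set of all $q_c$, and
$W=UP\sm Q$. Define submodular functions $g_w$ on $E$ for $w\subseteq W$. For
$w\subseteq U$ take the fiber of $g$. At the inner point $w_t$ of a walk take
(\ref{eq:node}) for $\sigma_{t-1},\sigma_t$, where $\theta$ is the common value
of the two sides of the request. Elsewhere take $G$.

For a link $c$, let $\theta_c$ be the value of its request and $i,j$ the
directions of $\sigma_c$. Let $\eta_c(w)$ be $2|w|$, raised by one at the lower
end of $e_c$ and lowered by one at the upper end. Its increment is $0$ along
$e_c$ and at least $1$ along every other edge. With constants
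$\alpha'\gg\alpha\gg1$ and for $q\subseteq Q$, put
\begin{align*}
 h_c(K;w)&=\theta_c\chi_i\chi_j+\alpha G_{\sigma_c}(K)+\alpha\delta_{e_c}(w)G(K)
           -\delta_{\sigma_c}(K)|w|-\alpha'\eta_c(w),\\
 f(K;w;q)&=g_w(K)+\sum_{q_c\in q}h_c(K;w)
           +\binom{|q|}2\big(\alpha G(K)-\alpha'|w|\big).
\end{align*}
Consider the squares of type $EE$. For $q=\emptyset$ their slacks are those of
$g_w$. For $q=\{q_c\}$ and $w\in e_c$, the slack on $\sigma_c$ is
$\theta_c-\theta_c=0$. All other slacks with $q\ne\emptyset$ are positive when
$\alpha$ is large.

The slack on a square $(p,q_c|Kwq)$ of type $WQ$ is
$$
   \delta_{\sigma_c}(K)-\alpha G(K)\big(\delta_{e_c}(wp)-\delta_{e_c}(w)\big)
   +\alpha'\big(\eta_c(wp)-\eta_c(w)+|q|\big).
$$
This equals $\delta_{\sigma_c}(K)$ if $\{w,wp\}=e_c$ and $q=\emptyset$. Otherwise
it is positive when $\alpha'$ is large. Finally, boost all pairs that meet $P$
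and are not of type $WQ$. This does not change the values on $EU$. When
$U=\emptyset$, there are at most six new tight squares for each inner point and
six for each link.
\end{proof}

The next lemma turns a forced ratio of slacks into a ratio of singletons. As in
\cite{csirmaz}, the point is that an inequality that is tight for a polymatroid
is tight for all of its summands.

\begin{lemma}\label{lem:single}
Let $f$ be submodular on an $n$-element set $N$, with slack $1$ on
$\sigma=(i,j|\emptyset)$. If its tight squares force $f(\tau)=Rf(\sigma)$, then
$\lambda_{n+1}\ge R$.
\end{lemma}
\begin{proof}
Replacing $f(A)$ by $f(N\sm A)$, we may assume instead that
$\sigma=(i,j|N\sm ij)$. Let $\psi$ be $0$ at $N$, $N\sm i$ and $N\sm j$, and $1$
elsewhere. It is decreasing, and its only negative slack is $\psi(\sigma)=-1$.
So $f(aA)=f(A)+\psi(A)$ is a submodular extension. After subtracting
$f(\emptyset)$ and adding a large multiple of $|A\cap N|$, it is a polymatroid
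with $f(a)=1$.

Write it as a sum of extremal polymatroids, and take a summand $e$ with
$e(a)>0$. Then $e$ is $a$-reduced. It inherits the equalities
$e(a|N\sm ij)=e(a)$, $e(\sigma a)=0$, and $e(a|A)=0$ whenever $\psi(A)=0$.
Together they give $e(\sigma)=e(a)$. It also inherits all tight squares. Thus
$e(b)\ge e(\tau)=Re(a)$ for a direction $b$ of $\tau$.
\end{proof}

\begin{proof}[Proof of property (a)]
We fill almost all of a large cube with copies of the amplifier, and connect
them in series. Note that $F(\tau)=0$ and $g(\tau)=R$.

\smallskip\noindent\emph{Terminals.}
Add five elements $D=\{i_1,j_1,i_2,j_2,z\}$, and call
$\omega_1=(i_1,j_1|\emptyset)$ and $\omega_2=(i_2,j_2|z)$ the \emph{terminals}.
Extend $F$ to $ED$ as $F(K)+|w|G(K)+|K|G(w)$, with type $ED$ boosted. The new
tight squares are those inside $2^D$. Apply Lemma \ref{lem:wire}, with
$U=\emptyset$, to $F$ and the four requests that equate one of $\sigma,\tau$ with
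one of $\omega_1,\omega_2$. For $c=1,2$, apply it also to
$$
   g-\chi_{i_c}\chi_{j_c}-R\chi_{i_{3-c}}\chi_{j_{3-c}}
$$
and the two requests that equate $\sigma$ with $\omega_c$ and $\tau$ with
$\omega_{3-c}$. Regard the result $g_c$ as independent of the new elements of the
other two requests.

Keep the names $E$ and $F$ for the enlarged objects. Now $F$ is tight on both
terminals, $g_c(\omega_c)=1$, and the common tight squares of $F$ and $g_c$ force
\begin{equation}\label{eq:gain}
   f(\omega_{3-c})=Rf(\omega_c).
\end{equation}
The set $X$ of corners of tight squares of $F$ has at most $s+Cd$ points. The six
corners of the terminals other than the tops are affinely independent.
Subtracting modular functions, we may assume that $g_1$ and $g_2$ vanish there.

\smallskip\noindent\emph{Packing.}
Fix $\eps>0$. We construct a submodular function $\hat F$ on a union $\hat E$ of
disjoint copies of $E$, together with disjoint copies $X_1,\dots,X_T$ of $X$ in
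$2^{\hat E}$. Each $X_t$ lies in a fiber along one copy of $E$, and the tight
squares of $\hat F$ are exactly the copies, in the sets $X_t$, of those of $F$.

Start with $F$ and $X$. Given such an $F'$ on $E'$, define on $EE'$ the function
$$
   \alpha F(K)+F'(K')+\mathbf 1_X(K)G(K'),
$$
with $\alpha$ large and type $EE'$ boosted. As $\mathbf 1_X$ is constant on the
tight squares of $F$, this function has the required form. The copies are
$X\times\{K'\}$ for all $K'$, and $\{K\}\times X'$ for all $K\notin X$ and all
old copies $X'$. Each step multiplies the uncovered proportion by
$1-|X|/2^{|E|}$, so we can achieve $T|X|\ge(1-\eps)2^{|\hat E|}$. Let $X_1$ be
the copy $X\times\{\emptyset\}$ from the last step. Functions on $E$ are evaluated
on $X_t$ through its identification with $X$.

Take a new set $U$ with $2^{-|U|}\le\eps$. A \emph{channel} is a pair $(X_t,u)$
with $u\subsetneq U$. Its terminals are the squares $\omega_cu$, with $\omega_c$
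taken in $X_t$. Number the channels $0,\dots,J-1$, starting with
$(X_1,\emptyset)$. Request that the second terminal of each channel have the same
slack as the first terminal of the next one. Lemma \ref{lem:wire}, for $\hat E$
and $U$, assigns to these requests a set $P=\{1,\dots,r_0\}$. Nothing so far
depends on $n$. For large $n$, enlarge $P$ to $W=\{1,\dots,r\}$ so that
$\hat EUW$ has $n$ elements.

\smallskip\noindent\emph{The route.}
The reflected Gray code \cite{knuth} lists all subsets of $W$, starting at
$\emptyset$. It alternately flips the element $1$ (an edge of \emph{class} 1) and
the element $1+\min w$ of the current set $w$ (class 2). Its first $2^k$ sets are
the subsets of $\{1,\dots,k\}$, and the last of these is $\{k\}$. Let
$w_1=\{r_0+1\},w_2,\dots,w_L=\{r\}$ be its final segment, where
$L=2^r-2^{r_0+1}+1$ is odd. The \emph{route} is the cycle
$\emptyset,w_1,\dots,w_L,\emptyset$. Give its first edge class 1 and its last
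edge class 2, so that the classes alternate.

Let $\eta_1$ vanish on $2^P\cup\{w_1\}$, and let $\eta_2$ vanish on
$2^P\cup\{w_L\}$. Elsewhere put
$$
   \eta_1(w)=1+|w\sm\{1\}|,\qquad
   \eta_2(w)=r-\min w+|w\sm\{1+\min w\}| .
$$
Both functions are increasing. Apart from the edges inside $2^P$, the function
$\eta_c$ is constant exactly along the class $c$ edges of the route, and along
some class $c$ edges of the code with both ends off the route and outside $2^P$.
Call these the \emph{$c$-ties}. No edge is both a $1$-tie and a $2$-tie.

\smallskip\noindent\emph{The function.}
If $(X_t,u)$ is channel number $k$ and $K\in X_t$, put
\begin{align*}
   \hat g(K;u;\emptyset)&=-R^{kL}\chi_{i_1}\chi_{j_1}-R^{(k+1)L}\chi_{i_2}\chi_{j_2},\\
   \hat g(K;u;w_m)&=R^{kL+m-1}g_c(K)\qquad(1\le m\le L,\ \ c\equiv m\bmod 2).
\end{align*}
Let $\hat g=0$ at all other points. Then $\hat g$ has non-negative slack on the
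tight squares of $\hat F$ in every fiber. If $K$ is a corner of a copy of
$\omega_c$, then $\hat g(K;u;\cdot\,)$ takes the same value at the two ends of
every $c$-tie.

For large $\alpha_0$, the restriction of $\hat g+\alpha_0\hat F$ to $\hat EU$
satisfies the hypotheses of Lemma \ref{lem:wire} for our requests. Let $f_0$ be
the resulting extension when $w\subseteq P$, and let $f_0=\hat g+\alpha_0\hat F$
otherwise. Let $\phi_c=\delta_{\omega_{3-c}}$ on each $X_t$, and $\phi_c=1$
outside the copies. With $\alpha_2\gg\alpha_1\gg1$, define
\begin{align*}
  f(K;u;w)=f_0(K;u;w)&-\alpha_1|u|\big(\phi_1(K)\eta_1(w)+\phi_2(K)\eta_2(w)\big)\\
    &+\alpha_2|w\sm P|\big(\hat F(K)+G(w\cap P)\big),
\end{align*}
and boost all pairs not of type $\hat E\hat E$, $UW$ or $PP$.

We check the three remaining types. Inside $2^{\hat EUP}$ the last two terms
vanish, so the slacks are those given by Lemma \ref{lem:wire}. Consider a square
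not inside this subcube.
\begin{itemize}
\item Type $UW$. The last term contributes nothing. The middle term contributes
$\alpha_1(\phi_1\,\partial\eta_1+\phi_2\,\partial\eta_2)\ge0$, where $\partial$
is the increment along the $W$-edge of the square. The terminals are disjoint,
so this vanishes only if, for some $c$, the edge is a $c$-tie and $K$ is a corner
of a copy of $\omega_c$. In that case $f_0$ contributes $0$ too, and the square
is tight. Otherwise the slack is positive for large $\alpha_1$.
\item Type $\hat E\hat E$. If the square is tight for $\hat F$, then it lies in
some $X_t$, where $\phi_1$ and $\phi_2$ are modular. Its slack is then that of
$\hat g$, which is non-negative. Otherwise the slack is positive for large
$\alpha_2$.
\item Type $PP$. The slack is positive for large $\alpha_2$.
\end{itemize}
Thus $f$ is submodular.

\smallskip\noindent\emph{The forced ratio.}
Let $f'$ be tight wherever $f$ is. Take a class $c$ edge $\{w,w'\}$ of the route
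and a copy of $\omega_c$. By (\ref{eq:ladder}) and the tight squares of type
$UW$, the difference $f'(\omega_cuw)-f'(\omega_cuw')$ does not depend on $u$. It
is zero for $u=U$, where $\hat g=0$ and both squares are tight. So it is zero in
every channel.

At each $w_m$, relation (\ref{eq:gain}) holds in every channel with $c\equiv m$.
Going round the route, we find that the slack of $f'$ on the second terminal of a
channel is $R^L$ times its slack on the first. The requests join the channels, so
the total factor is $R^{JL}$. The first terminal of channel $0$ has bottom
$\emptyset$ and slack $1$ in $f$. Lemma \ref{lem:single} gives
$\lambda_{n+1}\ge R^{JL}$, where
$$
   JL=T(2^{|U|}-1)L\ge(1-\eps)^2(1-o(1))\,2^n/|X| .
$$
Let $n\to\infty$, and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of property (b)]
Fix $F_1,\dots,F_r$, and write $O_*$ for bounds that may depend on them. We first
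show the following. \emph{If a system with $h$ blocks and length $\ell$ implies
$y=Rx$, where $R>1$, and has a solution with $x=1$, then there is an amplifier
with gain $R$, size at most $hs+O(\ell)+O_*(\sqrt h)$, and dimension
$O(\ell)+O_*(\sqrt h)$.}

Discard unused auxiliary variables. Take a smallest set $D$ with $|D|\ge3$ and
$\binom{|D|}2\ge h$, and label the blocks by distinct pairs $ij$ from $D$. Take a
solution with $x\ge0$, and denote its blocks by $(v^{ij}_\gamma)_\gamma$; unused
pairs get the zero block. Add a reference variable $o_K$ of value $0$ at every
point $K$ of $2^E$. Choose $\beta$ larger than the absolute value of every
variable. We represent a variable $z$ placed at $K$ by a square with bottom $K$
and slack $z+\beta$, using the following submodular functions on $ED$.
\begin{itemize}
\item For each $\gamma$ take
$$
   \alpha F_\gamma(K)+\alpha\binom{|w|}3G(K)
   -\sum_{ij\subseteq w}\big(v^{ij}_\gamma(K)+\beta\big),
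$$
with $\alpha$ large and type $ED$ boosted. Since $G\le0$, all slacks of type $DD$
are positive. The tight squares are those of $F_\gamma$ in the fibers with
$|w|\le2$. They force $K\mapsto f(i,j|K)$ to lie in $V_\gamma$. The square
$(i,j|K)$ represents $v^{ij}_\gamma(K)$.
\item For each auxiliary or reference variable $z$ take $(z+\beta)G$. Any square
with the appropriate bottom represents $z$.
\item Let $t_1+t_2=t_3+t_4$ with all terms non-negative. Let $\Omega$ be the
subcube with bottom $K$ and three directions $i,j,b\in D$. A \emph{junction} at
$K$ is
$$
   -t_1\chi_i\chi_j-t_3\chi_i\chi_b-(t_4-t_1)\chi_i\chi_j\chi_b+G_\Omega,
$$
with $jb$ boosted. The four slacks in (\ref{eq:chain}) are $t_1,\dots,t_4$, and
the size is at most $8$. For an equation $z_1+z_2=z_3$, take a junction at the
place $K$ of $z_1$ with slacks $(z_1+\beta,z_2+\beta,z_3+\beta,\beta)$. Request
that they equal the slacks representing $z_1,z_2,z_3,o_K$.
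\item At the place $K$ of $x$ take a junction with slacks $(x,\beta,x+\beta,0)$.
Request that the middle two equal the slacks representing $o_K$ and $x$, and let
$\sigma$ be its first square. Obtain $\tau$ from $y$ in the same way.
\end{itemize}
Give each listed function its own new element, and make the function the fiber at
that singleton. Let all other fibers be $G$, and boost all pairs that contain a
new element. Request also that the slacks representing the $o_K$ be equal along a
spanning tree of $2^E$. The requests have total length $O(\ell)+O_*(1)$. Apply
Lemma \ref{lem:wire} with $U=\emptyset$.

Let $F$ be the result for the zero solution, and $g$ the result for a solution
with $x=1$. Let $f$ be tight on their common tight squares. Subtract the common
slack of the $o_K$ from all representing slacks of $f$. As each $V_\gamma$
contains the constants, the result solves the system, with $x=f(\sigma)$ and
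$y=f(\tau)$. So $F,g,\sigma,\tau$ is an amplifier. There are $h+O(\sqrt h)$ sets
$w\subseteq D$ with $|w|\le2$, which gives the stated size and dimension.

\smallskip
Now take the system in (b), and divide $p$ and $q$ by their greatest common
divisor. We may assume $|p|\ge2$ and, exchanging the two variables if necessary,
$|p|>|q|\ge1$. Connect an even number $k$ of copies of the system in series. This
gives variables $z_0,\dots,z_k$ whose possible values are $z_i=tp^iq^{k-i}$, with
$t$ real.

Choose integers $c_i$ with $\sum c_ip^iq^{k-i}=1$. Using
$p\cdot p^iq^{k-i}=q\cdot p^{i+1}q^{k-i-1}$ for $i=0,1,\dots$ in turn, we can make
$0\le c_i<|p|$ for $i<k$. Then
$$
   |c_k|\le1+|p|\sum_{j\ge1}|q/p|^j\le p^2 .
$$
We compute $t=\sum c_iz_i$ by first adding the terms with equal coefficients, as
in Yao's method for addition chains \cite{yao}. This takes $O(k)$ equations, plus
a number that depends only on $p$. Each has length at most $d+1$. The new system
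has $kh$ blocks and length $O(k(\ell+d))+o(k)$. It implies $z_k=p^kt$ and has a
solution with $t=1$. Apply the first part and property (a), and let $k\to\infty$.
\end{proof}

A large determinant gives a large denominator only when common factors can be
controlled. This obstacle was noted in a related setting in
\cite[Section 4]{hy}. The next lemma deals with it. Let $\nu(p)$ be the number
of distinct prime factors of $p$. Since $\nu(p)!\le|p|$, we have
$\nu(p)=O(k/\log k)$ whenever $0<|p|\le2^k$.

\begin{lemma}\label{lem:gcd}
For integers $p\ne0$, $q_0,\dots,q_m$ and $A\ge1$, there are
$\xi_1,\dots,\xi_m\in\{1,\dots,A\}$ such that $q=q_0+\sum\xi_iq_i$ satisfies
$$
   \log\gcd(p,q)\le\log\gcd(p,q_1,\dots,q_m)+\frac{\log|p|}A+\nu(p).
$$
\end{lemma}
\begin{proof}
Choose the $\xi_i$ uniformly and independently. Let the prime $\pi$ have exponent
$k$ in $\gcd(p,q_1,\dots,q_m)$, and suppose $\pi^{k+j}$ divides $p$, where
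$j\ge1$. Then $\pi$ has exponent exactly $k$ in some $q_i$ with $i\ge1$. Given the
other coefficients, $\pi^{k+j}\mid q$ confines $\xi_i$ to at most one residue
class modulo $\pi^j$. So this event has probability at most $1/A+\pi^{-j}$.
Multiply by $\log\pi$ and sum over $\pi$ and $j$. As $\log\pi\le\pi-1$, the
inequality holds in expectation.
\end{proof}

\begin{proof}[Proof of property (c)]
Let $e$ be primitive extremal on a $d$-element set $E$, with $p=e(E)=H_d$. We may
assume $p>1$. By (\ref{eq:upper}), $\log p=O(2^d)$, so $\nu(p)=O(2^d/d)$. For each
prime $\pi\mid p$, choose a point $K_\pi$ with $\pi\nmid e(K_\pi)$. Lemma
\ref{lem:gcd}, with $A=\lceil\log d\rceil$, gives $q=\sum\xi_\pi e(K_\pi)$ with
$\log\gcd(p,q)=o(2^d)$.

Take a system over $e$ with one block $v$, and impose (\ref{eq:norm}). This has
length $O(d)$, and makes $v$ an arbitrary multiple of $e$. Split the cube into
$2^{d-A}$ parallel subcubes of dimension $A$. Walk through their bottoms in Gray
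code order, with a detour of at most $2A$ steps to each $K_\pi$. Carry a running
sum along this walk, adding $v(K_\pi)$ to it $\xi_\pi$ times at $K_\pi$. The total
length is $O(d+2^{d-A}+A\nu(p))=o(2^d)$. The final sum and $v(E)$ range over the
multiples of $(q,p)$, and $e$ has size at most $2^d$. Thus (b) gives
$\kappa\ge2^{-d}\log H_d-o(1)$.
\end{proof}

For the last property we arrange tight squares so that locally they look like a
regular tree. Covers and girth of a hypergraph refer to its vertex--edge
incidence graph. Passing to a cover does not decrease the girth.

\begin{lemma}\label{lem:cover}
Every finite connected $4$-uniform hypergraph $\mathcal H$ has finite covers of
arbitrarily large girth with the following properties. The vertices are points
of a cube $2^E$, and the edges are squares. For every set of edges of
$\mathcal H$ and every $Z\subseteq E$, the squares above these edges, translated
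by $A\mapsto A\sd Z$, are exactly the tight squares of a submodular function.
\end{lemma}
\begin{proof}
We take three covers in succession. The first is any finite connected cover of
the required girth. It exists because free groups are residually finite.

The second turns the edges into rectangles of a grid. For each edge $t$ of the
first cover, choose commuting involutions $\alpha_t,\beta_t$ of the vertex set
that together act transitively on $t$ and fix all other vertices. Let $\Gamma$ be
the group generated by all pairs $a_t=(\alpha_t,\alpha_t)$ and
$b_t=(\beta_t,\mathrm{id})$. It acts on the vertices from the right through the
first coordinate. Fix a vertex $v_0$. The hypergraph on $\Gamma$ whose edges are
the cosets $\gamma\langle a_t,b_t\rangle$ with $v_0\gamma\in t$ is a cover, by
$\gamma\mapsto v_0\gamma$. The subgroups $\Gamma_a$ and $\Gamma_b$ generated by
the $a_t$ and by the $b_t$ meet trivially. Hence
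$\gamma\mapsto(\gamma\Gamma_a,\gamma\Gamma_b)$ is injective. It maps the edge
$\gamma\langle a_t,b_t\rangle$ onto
$\{\gamma\Gamma_a,\gamma b_t\Gamma_a\}\times\{\gamma\Gamma_b,\gamma a_t\Gamma_b\}$.

So the vertices of the second cover are pairs $(i,i')$, and each of its edges
$t$ is a product $I_t\times I'_t$ of two-element sets. Fix a vertex $(i_0,i'_0)$.
Let $E$ have two elements $y_t,z_t$ for each such edge. For $A\subseteq E$, let
$\pi(A)$ be the symmetric difference of $\{i_0\}$ and all $I_t$ with $y_t\in A$.
Define $\pi'(A)$ in the same way from $i'_0$, $I'_t$ and $z_t$. The point $A$
lies above the vertex $(i,i')$ if $\pi(A)=\{i\}$ and $\pi'(A)=\{i'\}$.

Let $s_t(A)$ be $0$ if $\pi(A)$ is a one-element subset of $I_t$, and $1$
otherwise. Define $s'_t$ similarly. Then $s_t$ depends neither on $y_t$ nor on any
$z$-element, and symmetrically for $s'_t$. The squares above $t$ are those with
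directions $y_t,z_t$ on which $s_t=s'_t=0$. This is the third cover. The function
$$
   -\sum_t\chi_{y_t}(A)\chi_{z_t}(A)\big(s_t(A\sd Z)+s'_t(A\sd Z)\big)
$$
has slack $(s_t+s'_t)(K\sd Z)$ on $(y_t,z_t|K)$. Indeed, every other term is the
sum of a function independent of $z_t$ and one independent of $y_t$. Now boost
all pairs except the pairs $y_tz_t$ with $t$ above a selected edge.
\end{proof}

We use the Kesten--McKay law \cite{kesten,mckay}. For $4$-regular graphs with
girth tending to infinity, the distribution of the adjacency eigenvalues, which
lie in $[-4,4]$, converges weakly to the spectral measure $\mu$ of the $4$-regular
tree. This measure satisfies
$$
   \int\frac{\zeta\,d\mu(x)}{x^2+\zeta^2}=\frac y{1+y^2},\qquad
   \mbox{where }\ \zeta=\frac1y-3y,\quad0<y<\frac1{\sqrt3}.
$$
Integrating in $\zeta$, and comparing the two sides as $\zeta\to\infty$, gives for
all $\zeta>0$
\begin{equation}\label{eq:km}
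   \int\log(x^2+\zeta^2)\,d\mu(x)=-\log\big(y^2(1+y^2)^2\big)>\log\frac{27}{16}.
\end{equation}

\begin{proof}[Proof of property (d)]
\emph{A large minor.} Fix $L\ge5$. Let $\mathcal H$ have vertices $1,\dots,L+3$
and edges $\{t,t+1,t+2,t+3\}$, taken cyclically. Take a cover from Lemma
\ref{lem:cover}, with $m$ sheets, in a cube $2^E$ of dimension $d$. Let the rows
of the square matrix $\tilde M$ be the slack functionals of its edges, restricted
to its vertices. Let $M$ consist of the $Lm$ rows above the edges $t=1,\dots,L$.

Write $M=(M_0\ M_1)$, where $M_0$ has the columns of the $3m$ \emph{input} points
above $1,2,3$. The matrix $M_1$ is block triangular with $L$ diagonal blocks.
These, and all its other non-zero blocks, are signed permutation matrices. Hence
$\det M_1=\pm1$, and $M_1^{-1}$ has operator norm at most some $C_L\ge1$ that
depends only on $L$.

Put $\zeta^2=1/(LC_L^2)$. All eigenvalues of $MM^T$ are at least $L\zeta^2$. The
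Hadamard--Fischer inequality, applied to the $3m$ omitted rows, gives
$$
   \det(\tilde M\tilde M^T+\zeta^2I)\le5^{3m}\det(MM^T+\zeta^2I)
   \le5^{3m}(1+1/L)^{Lm}\det MM^T .
$$
Up to signs of rows and columns, $\tilde M$ is the incidence matrix of the cover.
So its singular values and their negatives are the eigenvalues of the $4$-regular
incidence graph. Since $\zeta$ depends only on $L$, (\ref{eq:km}) shows that the
left side is at least $(27/16)^{Lm}$ when the girth is large. Fix such a cover.

Let $Y=-M_1^{-1}M_0$. The integer matrix $\Psi=\binom IY$ maps arbitrary input
values to the corresponding solution of $Mv=0$, and
$$
   \det\Psi^T\Psi=\det(I+YY^T)=\det MM^T .
$$
It has $\binom{(L+3)m}{3m}=2^{O(m\log L)}$ maximal minors. By the Cauchy--Binet
formula, there are $3m$ \emph{output} points whose minor has absolute value
$\Delta>0$ with
\begin{equation}\label{eq:minor}
   \log\Delta\ge\tfrac12Lm\log\tfrac{27}{16}-O(m\log L).
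\end{equation}

\smallskip\noindent\emph{Blocks in series.}
For each $Z\subseteq E$, Lemma \ref{lem:cover} gives a submodular $F_Z$ whose
tight squares are the squares of $M$ translated by $Z$. Translation changes slack
functionals only in sign, so it carries solutions to solutions. We build a system
over all the $F_Z$, whose total size is $s=2^d(L+3)m$.

A block has $r=3m2^d$ inputs, which can be prescribed freely, and $r$ outputs. The
outputs are obtained from the inputs by an integer matrix of determinant
$\pm\Delta^{2^d}$. As all translates are present, exactly $3m$ inputs and $3m$
outputs are placed at each point. Take $h$ blocks, and equate the outputs of each
block bijectively with inputs of the next block at the same places. These
equations have total length $O(hr)$. If $x$ is the input vector of the first
block, then the output vector of the last is $Bx$, where $B$ is an integer
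$r\times r$ matrix with
$$
   \log|\det B|=h2^d\log\Delta .
$$
We now let $h\to\infty$ with everything else fixed. The entries of $B$ are at most
$2^{O(h)}$ in absolute value.

\smallskip\noindent\emph{Removing common factors.}
We choose a tridiagonal integer matrix $X$, with entries $O(\sqrt h)$, such that
the leading principal minors $p_0=1,p_1,\dots,p_r$ of $B+X$ are non-zero and
\begin{equation}\label{eq:coprime}
   |p_r|\ge|\det B|,\qquad\log\gcd(p_k,p_{k-1})=o(h)\quad(1\le k\le r).
\end{equation}
Start with $X=0$, and set the entries one at a time. The determinant of $B+X$ is
affine in each entry. So for each entry there is a sign such that no value of that
sign decreases $|\det(B+X)|$. We always use this sign.

Step $k$ sets $\xi=X_{k,k-1}$ and $\xi'=X_{k-1,k}$ if $k\ge2$, and then $X_{kk}$.
For $k\ge2$ there are integers $b_1,b_2,b_3$, independent of these three entries,
such that
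$$
   p_k=X_{kk}p_{k-1}+(b_1-p_{k-2}\xi)\xi'+b_2\xi+b_3 .
$$
Apply Lemma \ref{lem:gcd} twice, with $p=p_{k-1}$, one coefficient, and
$A=\lceil\sqrt h\rceil$; the prescribed sign is absorbed into $q_1$. Choosing
first $\xi$ and then $\xi'$, we get
\begin{align*}
   \log\gcd(p_{k-1},p_k)&\le\log\gcd(p_{k-1},b_1-p_{k-2}\xi)+o(h)\\
   &\le\log\gcd(p_{k-1},p_{k-2})+o(h),
\end{align*}
whatever $X_{kk}$ is. For every $k\ge1$, choose $|X_{kk}|\in\{1,2\}$ so that
$p_k\ne0$. Since $\gcd(p_1,p_0)=1$ and $r$ is fixed, this proves
(\ref{eq:coprime}).

Add equations of total length $o(h)$ that compute $Bx+Xx$ and set its first $r-1$
coordinates to zero. By Cramer's rule, $x_r$ and the last coordinate range over
the multiples of $(p_{r-1},p_r)$. Apply (b) and let $h\to\infty$. With
(\ref{eq:minor}) this gives
$$
   \kappa\ge\frac{\log\Delta}{(L+O(1))m}
   \ge\frac{\frac12L\log\frac{27}{16}-O(\log L)}{L+O(1)},
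$$
where the implied constants are absolute. Letting $L\to\infty$ proves (d), and
completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The singleton ratio $\lambda_n$ and the largest entry $H_n$ of a primitive
extremal polymatroid have a common growth constant $\Lambda$. In particular
$\lambda_n=H_n^{1/2+o(1)}$. The square root appears because the fibers with and
without $a$ nearly coincide when $f(a)$ is small, so only half of the cube is
available.

The constant exists because any amplifier can be repeated in series so as to fill
almost the whole cube. All our lower bounds, including property (c), pass through
property (a). Hence $\frac12\log\Lambda$ is exactly the supremum of
$\log R/(s+Cd)$ over all amplifiers, and every number below $\Lambda$ is certified
as a lower bound by a single finite example.

We have not determined $\Lambda$; our two bounds on $\log\Lambda$ differ by a
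factor of less than $2.04$. The lower bound comes from the $4$-regular tree, and
arrangements of squares with suitable short cycles might do better. The upper
bound uses only squares that share a corner, so it should leave room for
improvement. Finally, the example in \cite{csirmaz} is linear over the two-element
field, whereas we do not claim that our polymatroids are linear or entropic. It
would be interesting to know whether $a$-reduced polymatroids in these classes
attain the same constant.

\end{document}
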